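\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor,mdframed}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\mdfsetup{backgroundcolor=gray!20,hidealllines=true}
\surroundwithmdframed{theorem}
\surroundwithmdframed{lemma}
\surroundwithmdframed{corollary}
\surroundwithmdframed{definition}
\surroundwithmdframed{remark}

\title{Sketch \& Project for Linear Inequalities:\\ Optimal Norms \& Limits of Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

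\begin{document}
\maketitle

\begin{abstract}
The greedy \textit{Sketch \& Project} method of Morshed and Noor-E-Alam for $m$ inequalities in $n$ unknowns lets the user choose a norm matrix $B$, a list of nonnegative sketching vectors and a sample size $\tau$. It converges at the rate $1-\mu_1$. We study how large $\mu_1$ can be made when these choices are tailored to the system, including its right-hand side. Every consistent system has a matrix $B$ for which plain row sampling with $\tau\le m$ gives $1/\mu_1=\mathcal{O}(n^2+nm/\tau)$, with no Hoffman constant. For $m\ge n^4$ we construct an explicit polytope on which $1/\mu_1=\Omega(n^2+nm/\tau)$ for every $B$, every list of sketches of any length and every $\tau\le m$. Much larger samples do not remove the term $n^2$. For large $n$ and $m\ge n^C$, with $C$ a large absolute constant, there is a polytope on which every choice with $\tau\le m^\alpha$ and $1\le\alpha\le cn^{1/3}$ has $1/\mu_1=\Omega(n^2/\alpha^2)$. For linear equations, and for the simplex, $\mathcal{O}(n)$ is attainable with $\tau=1$. Our lower bounds also hold for the number of iterations needed to halve the expected distance from a worst-case starting point, for any fixed projection and momentum parameters with $0<\delta<2(1-\gamma)$.
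\end{abstract}

\section{Introduction}
\label{sec:intro}
We study projection methods for a consistent system of linear inequalities
\begin{align}
\label{eq:1}
Ax\le b,\qquad A\in\R^{m\times n},\ b\in\R^m,\ m\gg n.
\end{align}
Randomized projections \cite{LL} and the \textit{Sampling Kaczmarz Motzkin} method \cite{DHN,HM} converge linearly, at a rate governed by a Hoffman constant \cite{Hof}. This constant admits no bound in terms of $m$ and $n$. For linear equations, the \textit{Sketch \& Project} framework \cite{GR,GMMN} offers two remedies. One may project in another norm, and one may project onto combinations of rows.

Necoara, Richt\'arik and Patrascu \cite{NRP} studied nonnegative combinations of the rows of \eqref{eq:1}. Morshed and Noor-E-Alam \cite{MN} added an arbitrary norm matrix $B\succ0$, greedy sampling rules and heavy ball momentum. Their linear rates are driven by a constant $\mu_1$ that depends on the norm, the sketches and the sample size. They bound $\mu_1$ through a Hoffman constant, and they leave the choice of the sample size as a question for future work.

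In this work we ask how much these parameters can achieve when they are chosen with full knowledge of the system. For $m\ge n^4$ and sample size $\tau\le m$, we show that the worst case over systems of the best value of $1/\mu_1$ is
\[
\Theta\big(n^2+nm/\tau\big).
\]
The main work is in the lower bounds. A sketch may be any nonnegative combination of the inequalities, and $B$ may be arbitrarily ill-conditioned. Together they are powerful. For example, they reduce $1/\mu_1$ from $n^2$ to $\mathcal{O}(n)$ on the simplex, which is the usual extremal body for rounding problems. Our hard polytopes are products of two simplices in which the facets of each factor are slightly bent along the other factor.

\subsection{Outline}
Section \ref{sec:contr} reviews related work and lists our contributions. Section \ref{sec:tech} defines $\mu_1$ and gives its dual interpretation. Section \ref{sec:poly} constructs the hard polytopes, and Section \ref{sec:main} states the main results. Section \ref{sec:concl} concludes. Appendix \ref{sec:prel} collects the results that we quote, and Appendix \ref{sec:prf} contains the proofs.

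\subsection{Notation}
The rows of $A$ are $a_i^T$, and $\X=\{x:Ax\le b\}$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|x\|_B^2=x^TBx$, and $d_B(x,\X)$ for the distance in the $B$-norm. The dual norm of a vector $a$, or of the linear form $x\mapsto a^Tx$, is $\|a\|_*=\|a\|_{B^{-1}}$. Also $t^+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$.

\section{Preliminaries \& Our Contributions}
\label{sec:contr}

\paragraph{Greedy Sketch \& Project.}
A \emph{design} consists of a matrix $B\succ0$, a list of sketches $S_1,\dots,S_q\in\R^m_+$ with repetitions allowed, and a sample size $\tau\in[q]$. The violation and the loss of sketch $l$ are
\[
v_l(x)=\frac{[S_l^T(Ax-b)]^+}{\|A^TS_l\|_*},\qquad f_l(x)=\tfrac12v_l(x)^2,
\]
with $v_l=0$ if $A^TS_l=0$. The greedy rule $\G(\tau)$ draws a uniformly random $\tau$-subset of $[q]$ and selects an index $i_k$ of largest loss in it. The method of \cite{MN} then sets
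\begin{align}
\label{eq:aspm}
x_{k+1}=x_k-\delta B^{-1}\nabla f_{i_k}(x_k)+\gamma(x_k-x_{k-1}),\qquad x_{-1}=x_0.
\end{align}
The choices $\tau=1$ and $\tau=q$ give uniform sampling and the maximum distance rule. The capped rules of \cite{MN} select among the sketches whose loss exceeds a threshold.

\paragraph{Preconditioning of inequalities.}
Preconditioners for homogeneous conic systems are studied in \cite{EF,PRS}, and dual characterizations of Hoffman constants are given in \cite{PVZ}. For a full-dimensional polytope, John's theorem \cite{John} and Robinson's error bound \cite{Rob} give a matrix $B$ with $1/\mu_1\le n^2$ for the maximum distance rule on the rows. The resulting bound for $\G(\tau)$ is $n^2m/\tau$. This is the best earlier upper bound that we know.

\paragraph{Lower bounds.}
Goffin's slow examples for the relaxation method \cite{Gof} and Wang's lower bounds for subgradient methods under error bounds \cite{Wang} fix the Euclidean norm and the description of the problem. We know of no published lower bound of order $n^2$ that survives an instance-dependent choice of both the norm and the sketches.

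\subsection{Summary of Our Contributions}

\paragraph{A condition-free rate.}
Every consistent system, bounded or not and full-dimensional or not, has a norm with $1/\mu_1\le5n(2n+m/\tau)$ for all $\tau\le m$ (Theorem \ref{th:up}). For uniform sampling with $m\ge n$, this improves the bound from John's theorem by a factor of order $n$.

\paragraph{A matching lower bound.}
For $m\ge n^4$ and $\tau\le m$, no norm and no list of sketches improves this rate by more than an absolute constant on one explicit polytope (Theorem \ref{th:low1}).

\paragraph{Large samples.}
For large $n$ and $m\ge n^C$, the barrier $n^2$ persists for every sample size that is polynomial in $m$ (Theorem \ref{th:low2}). In particular, it persists for the maximum distance rule after polynomially many redundant inequalities are added.

\paragraph{Iteration bounds.}
For fixed $0<\delta<2(1-\gamma)$, the lower bounds on $1/\mu_1$ are also lower bounds on the worst-case halving time of \eqref{eq:aspm} (Theorem \ref{th:iter}). For $\gamma=0$ and $\tau=q$ they cover every selection rule, including the capped rules.

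\begin{table}[h]
\centering
\caption{Worst case, within each class, of the best value of $1/\mu_1$.}
\begin{tabular}{|l|l|l|l|}
\hline
Systems & Sample size & Value & Reference\\ \hline
Linear equations; the simplex & $\tau=1$ & $\mathcal{O}(n)$ & Remark \ref{rem:special}\\ \hline
All, $m\ge n^4$ & $\tau\le m$ & $\Theta(n^2+nm/\tau)$ & Theorems \ref{th:up}, \ref{th:low1}\\ \hline
All, $m\ge n^C$ & $\tau=m^\alpha$, integer $1\le\alpha\le cn^{1/3}$ & $\Omega(n^2/\alpha^2)$, $\mathcal{O}(n^2/\alpha)$ & Theorems \ref{th:up}, \ref{th:low2}\\ \hline
\end{tabular}
\end{table}

\section{Technical Tools}
\label{sec:tech}

\subsection{Assumptions}
The system \eqref{eq:1} is consistent and has no zero row. A design may depend on both $A$ and $b$, and it stays fixed during the run.

\subsection{Function $f(x)$ \& the constant $\mu_1$}

\begin{definition}
For a design, let $\phi$ be a uniformly random $\tau$-subset of $[q]$, and put
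\[
f(x)=\E\Big[\max_{l\in\phi}f_l(x)\Big],\qquad \mu_1=\inf_{x\notin\X}\frac{2f(x)}{d_B(x,\X)^2}.
\]
\end{definition}

This is the largest constant that can be used in the analysis of \cite{MN}. For $\gamma=0$ and $0<\delta<2$, their Theorem 6.1 reads
\begin{align}
\label{eq:MN}
\E[d_B(x_k,\X)^2]\le\big(1-\delta(2-\delta)\mu_1\big)^k\,d_B(x_0,\X)^2.
\end{align}
Note that $v_l(x)\le d_B(x,\X)$, since $v_l(x)$ is the distance to a half-space containing $\X$.

The \emph{slack} of sketch $l$ is the affine function $S_l^T(b-Ax)$, and $\ell_l$ denotes its linear part. The sketch is \emph{tight} at $p\in\X$ if its slack vanishes at $p$. This happens exactly when every row in its support is tight at $p$. The next Lemma is a sampled form of the usual duality for Hoffman constants, cf.\ \cite{PVZ}. It also lets us discard sketches that are rarely drawn.

\begin{lemma}
\label{lem:dual}
Let the linear form $u$ attain its minimum over $\X$ at $p$. Split the sketches tight at $p$ into two sets $\cL$ and $\cL'$, and let $\pi$ and $\pi'$ be the probabilities that $\phi$ meets $\cL$ and $\cL'$. If $\mu_1>\pi'$, then there are $t_l\ge0$ with
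\[
u=\sum_{l\in\cL}t_l\ell_l,\qquad \sum_{l\in\cL}\|t_l\ell_l\|_*\le\sqrt{\frac{\pi}{\mu_1-\pi'}}\ \|u\|_*.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{p:dual}.
\end{proof}

\section{Hard Polytopes}
\label{sec:poly}

\subsection{Bent products of simplices}
Let $N\ge3$ and $H=\{x\in\R^N:\sum_ix_i=0\}$. Fix matrices $W_1,\dots,W_N\in\R^{D\times N}$, a finite set $\Gamma=-\Gamma\subset\R$, and $\eps>0$.

\begin{definition}
\label{def:P}
The polytope $\mathcal P$ consists of the points $(x,y)\in H\times H$ that satisfy, for all $i\in[N]$ and $c\in\Gamma^D$,
\begin{align}
1+x_i&\ge\eps\,(2c^TW_iy-\|c\|^2),\label{eq:fam1}\\
1+y_i&\ge\eps\,(2c^TW_ix-\|c\|^2).\label{eq:fam2}
\end{align}
We call \eqref{eq:fam1} the row $(i,c)$, and $i$ its index.
\end{definition}

The rows of index $i$ together say that $1+x_i\ge\eps g_i(y)$, where
\[
g_i(y)=\max_{c\in\Gamma^D}(2c^TW_iy-\|c\|^2)=\|W_iy\|^2-\dist(W_iy,\Gamma^D)^2.
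\]
Each $g_i$ is convex and bounded below. So $\mathcal P$ is bounded, and it has the origin in its interior. We always take $\eps$ so small that
\begin{align}
\label{eq:eps}
\eps\le\frac1{4N^2},\qquad \eps|g_i(z)|<\frac1{2N}\quad\text{for all } i \text{ and all } \|z\|_\infty\le N.
\end{align}
This choice is made before the design is chosen.

For $j\in[N]$ and $y\in H$ with $\|y\|_\infty\le\frac12$, let $p(j,y)=(x,y)$, where $x\in H$ has $x_i=\eps g_i(y)-1$ for $i\ne j$. By \eqref{eq:eps}, $|x_j-(N-1)|<\frac12$ and $\|x\|_\infty\le N$. Hence \eqref{eq:fam2} and the rows of index $j$ hold strictly. Thus $p(j,y)\in\mathcal P$, and
\begin{align}
\label{eq:tight}
\text{its tight rows are the $(i,c)$ with $i\ne j$ and $c$ a point of $\Gamma^D$ nearest to $W_iy$.}
\end{align}

We identify $H\times H$ with $\R^{2N-2}$. To reach a larger dimension $n$, we multiply $\mathcal P$ by a cube and place $p(j,y)$ over the center of the cube. The new rows are then never tight, and the proofs do not change. To reach exactly $m$ rows we repeat rows, which creates no new sketched inequalities.

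\subsection{Random bending directions}
For large samples we use matrices $W_i$ with the following properties. For $I\subseteq[N]$, let $W_I$ be the matrix obtained by stacking the $W_i$ with $i\in I$.

\begin{lemma}
\label{lem:W}
Let $D=256$, and let $N$ be a sufficiently large multiple of $D$. There are $W_1,\dots,W_N\in\R^{D\times N}$ such that:
\begin{enumerate}
\item All eigenvalues of $\sum_iW_i^TW_i$ are at least $196N$.
\item $\|\sum_i\psi_iW_i^TW_i\|\le25N$ for all $\psi\in[0,1]^N$ with $\|\psi\|_1\le N/D$.
\item Let $s\le N/D$ be a positive integer, let $K=Ds$, and let $U\in\R^{N\times K}$ have orthonormal columns. Then there is $J\subseteq[N]$ with $|J|\ge3N/4$ such that, for every $I\subseteq J$ with $|I|=s$, the matrix $W_IU$ has at least $K/2$ singular values that are at least $N^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{p:W}.
\end{proof}

Part 3 is similar in spirit to the subspace designs of coding theory \cite{GX}.

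\section{Main Results}
\label{sec:main}

\subsection{Convergence Results for the Best Norm}

\begin{theorem}
\label{th:up}
For every consistent system \eqref{eq:1} there is $B\succ0$ with the following properties.
\begin{enumerate}
\item With $S_i=e_i$, $q=m$ and any $\tau\in[m]$, we have $1/\mu_1\le5n(2n+m/\tau)$.
\item For every integer $\alpha\ge1$ there are $q=m^\alpha$ sketches for which $\tau=q$ gives $1/\mu_1\le1+10n^2/\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{p:up}.
\end{proof}

The matrix $B$ is built from the feasible region. The Theorem is a benchmark for what a norm can achieve, and we do not claim that $B$ is cheaper to find than a solution of \eqref{eq:1}.

\subsection{Lower Bounds for All Norms \& Sketches}

\begin{theorem}
\label{th:low1}
Let $n\ge4$ and $m\ge n^4$. There is a system \eqref{eq:1}, with a full-dimensional polytope as feasible region, on which every design with $\tau\le m$ satisfies
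\[
\mu_1\le\frac{544}{n^2+nm/\tau}.
\]
There is no restriction on $B$ or on the number $q$ of sketches.
\end{theorem}
\begin{proof}
See Appendix \ref{p:low1}.
\end{proof}

The proof uses the fact that a sketch involving two different rows is rarely tight. This argument fails for $\tau\ge m^2$. A design can then afford sums of rows, and it can choose a nearly singular norm in which these sums are far smaller than the bending terms. The next Theorem handles such designs.

\begin{theorem}
\label{th:low2}
There are absolute constants $c,C>0$ such that the following holds for $n\ge C$ and $m\ge n^C$. There is a system \eqref{eq:1}, with a full-dimensional polytope as feasible region, such that for every $1\le\alpha\le cn^{1/3}$, every design with $\tau\le m^\alpha$ satisfies
\[
\mu_1\le\frac{C\alpha^2}{n^2}.
\]
Again there is no restriction on $B$ or on $q$.
\end{theorem}
\begin{proof}
See Appendix \ref{p:low2}.
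\end{proof}

The proof uses $m\ge n^{5120}$. We have not tried to lower this exponent.

\subsection{Iteration Bounds}

\begin{theorem}
\label{th:iter}
Consider a design with $\mu_1\le\bar\mu$, where $\bar\mu>0$. Let $0\le\gamma<1$ and $0<\delta<2(1-\gamma)$, and put $\omega=\delta/(1-\gamma)$ and $\beta=\gamma/(1-\gamma)$. There is $x_0\notin\X$ such that the iterates \eqref{eq:aspm} with the rule $\G(\tau)$ satisfy
\[
\E[d_B(x_k,\X)]\ge\tfrac12d_B(x_0,\X)\qquad\text{for all } k\le\frac{2-\omega}{8\omega(1+\omega\beta)}\cdot\frac1{\bar\mu}.
\]
If $\gamma=0$ and $\tau=q$, the same bound holds without the expectation for every sequence of indices $i_k\in[q]$.
\end{theorem}
\begin{proof}
See Appendix \ref{p:iter}.
\end{proof}

The starting point depends on the design and lies close to $\X$. The Theorem limits guarantees that, like \eqref{eq:MN}, hold for all $x_0$ and all $k$. It makes no claim about the asymptotic rate of a single run.

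\begin{corollary}
Let $n\ge4$, $m\ge n^4$ and $\tau\le m$. Take $\delta=1$ and $\gamma=0$. On the worst system, with the best $B$ and the best sketches, the number of iterations needed to halve the expected distance from every starting point is $\Theta(n^2+nm/\tau)$. No other fixed pair with $0\le\gamma<1$ and $0<\delta<2(1-\gamma)$ lowers this order.
\end{corollary}
\begin{proof}
Combine \eqref{eq:MN} with Theorems \ref{th:up}, \ref{th:low1} and \ref{th:iter}.
\end{proof}

In this worst-case sense, the gain from greedy sampling is linear in $\tau$ up to $\tau\approx m/n$ and stops there.

\subsection{Special Cases}

\begin{remark}
\label{rem:special}
Suppose \eqref{eq:1} encodes linear equations of rank $r$. With $B=I$, use the $2r$ sketches that produce an orthonormal basis of the row space and its negative. Then $\mu_1=1/(2r)$ for $\tau=1$.

On the $n$-dimensional simplex, the $n+1$ rows alone give $\mu_1\le1/n^2$ for every $B$ and $\tau$. However, a suitable $B$ and $2n$ sketches give $\mu_1\ge1/(10n)$ for $\tau=1$ (see Appendix \ref{p:special}). So the simplex itself cannot prove Theorem \ref{th:low1} or Theorem \ref{th:low2}.
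\end{remark}

\section{Conclusions}
\label{sec:concl}
A well-chosen norm removes the Hoffman constant from the rate of greedy \textit{Sketch \& Project}. For $m\ge n^4$ and $\tau\le m$, what remains in the worst case is $\Theta(n^2+nm/\tau)$, and sketching cannot reduce it. Three questions remain open. The first is whether the lower bounds hold for $m=\mathcal{O}(n)$. The second is the correct power of $\alpha$ for $\tau=m^\alpha$, which lies between one and two. The third is the effect of tuning $(\delta,\gamma)$ to the instance near or beyond the line $\delta=2(1-\gamma)$, where Theorem \ref{th:iter} gives no information.

\appendix

\section{Preliminary results}
\label{sec:prel}

\begin{lemma}[Kiefer and Wolfowitz \cite{KW}]
\label{lem:KW}
For every finite nonempty $V\subset\R^n$ there is a probability measure on $V$ such that $\max_V\varphi^2\le(n+1)\E[\varphi^2]$ for every affine function $\varphi$.
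\end{lemma}

\begin{lemma}[Steinitz, see \cite{Davis}]
\label{lem:St}
A set that positively spans a space of dimension $r$ has a positively spanning subset with at most $2r$ elements. A finite positively spanning set has a vanishing linear combination with strictly positive coefficients.
\end{lemma}

\begin{lemma}[{\cite[Theorem II.13]{DS}}]
\label{lem:DS}
Let $Z\in\R^{M\times N}$, $M\ge N$, have independent standard Gaussian entries, and let $t\ge0$. Each of the events $\sigma_{\max}(Z)>\sqrt M+\sqrt N+t$ and $\sigma_{\min}(Z)<\sqrt M-\sqrt N-t$ has probability at most $e^{-t^2/2}$.
\end{lemma}

\section{Proofs}
\label{sec:prf}

\subsection{Proof of Lemma \ref{lem:dual}}
\label{p:dual}
Let $\mathcal K$ be the convex hull of $0$ and the forms $\ell_l/\|\ell_l\|_*$ with $l\in\cL$ and $\ell_l\neq0$. Fix $z\in\R^n$, and put $\rho=\max_{\ell\in\mathcal K}\ell(z)$. For small $t>0$, the point $x=p-tz$ violates only sketches that are tight at $p$. Those in $\cL$ have violation at most $t\rho$, and those in $\cL'$ have violation at most $d_B(x,\X)$. Therefore
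\[
\mu_1d_B(x,\X)^2\le2f(x)\le\pi t^2\rho^2+\pi'd_B(x,\X)^2.
\]
For every $x'\in\X$ we have $u(x')-u(x)\ge tu(z)$. So $tu(z)\le\|u\|_*d_B(x,\X)$. Together these give $u(z)\le\Lambda\|u\|_*\rho$, with $\Lambda=\sqrt{\pi/(\mu_1-\pi')}$. Since $z$ is arbitrary, the separation theorem gives $u\in\Lambda\|u\|_*\mathcal K$. \qed

\subsection{Proof of Lemma \ref{lem:W}}
\label{p:W}
Take independent standard Gaussian entries. By Lemma \ref{lem:DS} with $t=\sqrt N$, part 1 fails with probability at most $e^{-N/2}$. With $t=3\sqrt N$, we get $\|W_I\|\le5\sqrt N$ for all $|I|\le N/D$, except with probability $2^Ne^{-9N/2}$. This gives part 2, because $\psi$ is a convex combination of indicator vectors of such sets.

For part 3 we first estimate one probability. Call a $K\times K$ matrix $Z$ \emph{deficient} if $\|Zz\|\le2N^{-2}\|z\|$ on some subspace of dimension $K/2$. In a basis matrix of this subspace, choose a set $R$ of $K/2$ rows with the largest absolute determinant. By Cramer's rule, the subspace has a basis $(z^j)_{j\in R}$ with entries in $[-1,1]$ such that $z^j$ agrees with $e_j$ on $R$. Hence each column of $Z$ indexed by $R$ lies within $2N^{-2}\sqrt K\le2N^{-3/2}$ of the span of the columns outside $R$. For Gaussian $Z$, we condition on the columns outside $R$ and sum over $R$ to get
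\[
\mathbb P(Z\text{ is deficient})\le2^K(2N^{-3/2})^{K^2/4}\le N^{-K^2/4}.
\]

Now fix $s$, and let $r=\lceil N/(4s)\rceil$. The $N\times K$ matrices with orthonormal columns have a net of spectral-norm precision $N^{-5/2}/5$ with at most $N^{3NK}$ elements. For $U'$ in the net and disjoint $s$-sets $I_1,\dots,I_r$, the matrices $W_{I_j}U'$ are independent and standard Gaussian. There are at most $N^N$ choices of these sets, and $rK^2/4\ge16NK$. So the probability that all $r$ matrices are deficient, for some $U'$ and some choice of sets, is at most
\[
N^{3NK}\,N^{N}\,N^{-16NK}\le N^{-12N}.
\]
Summing over $s$, we find matrices $W_i$ that satisfy parts 1 and 2 and for which this never happens.

Given $U$, call an $s$-set $I$ bad if $W_IU$ has fewer than $K/2$ singular values that are at least $N^{-2}$. Let $U'$ be a net point nearest to $U$. Since $\|W_I(U-U')\|\le N^{-2}$, the matrix $W_IU'$ is deficient for every bad $I$. So a maximal family of disjoint bad sets covers at most $(r-1)s<N/4$ indices. Let $J$ be the set of the remaining indices. \qed

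\subsection{Proof of Theorem \ref{th:up}}
\label{p:up}
We construct $B$ with the following property. For every $p\in\X$ and every outward normal $u$ of $\X$ at $p$, there are a set $I$ of at most $2n$ rows tight at $p$ and numbers $\lambda_i\ge0$ with
\begin{align}
\label{eq:l2}
u=\sum_{i\in I}\lambda_ia_i,\qquad \sum_{i\in I}\|\lambda_ia_i\|_*^2\le5n\|u\|_*^2.
\end{align}

\paragraph{Directions along $\X$.}
Write $\X=\operatorname{conv}V+\operatorname{cone}R$ with $V$ and $R$ finite. Let $E$ be the linear space parallel to the affine hull of $\X$. Using the measure of Lemma \ref{lem:KW} on $V$, define
\[
\nu(a)^2=\Var(a^Tv)+\sum_{r\in R}(a^Tr)^2.
\]
By Lemma \ref{lem:KW}, zero variance forces $a^Tv$ to be constant on $V$. So $\nu$ is a seminorm with kernel $E^\perp$.

Let $w=\sum_i\lambda_ia_i$ be a nonnegative combination of rows tight at $p$, and put $\varphi_i(x)=\lambda_i(b_i-a_i^Tx)$. The function $\varphi=\sum_i\varphi_i$ is nonnegative on $\X$ and vanishes at $p$, so it vanishes at a point of $V$. Lemma \ref{lem:KW}, applied to $\varphi-\E\varphi$, gives $(\E\varphi)^2\le(n+1)\Var\varphi$. As the $\varphi_i$ are nonnegative on $V$,
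\[
\sum_i\Var\varphi_i\le\sum_i\E[\varphi_i^2]\le\E[\varphi^2]\le(n+2)\Var\varphi.
\]
For $r\in R$ all $a_i^Tr$ are nonpositive, so $\sum_i(\lambda_ia_i^Tr)^2\le(w^Tr)^2$. Thus
\begin{align}
\label{eq:nu}
\sum_i\nu(\lambda_ia_i)^2\le(n+2)\,\nu(w)^2.
\end{align}

\paragraph{Implicit equalities.}
The rows that are tight on all of $\X$ generate the normal cone at a relative interior point, which is $E^\perp$. By Lemma \ref{lem:St}, a set $I_1$ of at most $2\dim E^\perp$ of them positively spans $E^\perp$. Positive rescaling of rows does not change the losses, so we may assume that $\sum_{i\in I_1}a_i=0$. Put $\Sigma=\sum_{i\in I_1}a_ia_i^T$ and $\nu_0(a)^2=a^T\Sigma^\dagger a$. Then $\nu_0(a_i)\le1$ for $i\in I_1$, and $\sum_{i\in I_1}\nu_0(a_i)^2\le n$. Every $u'\in E^\perp$ can be written as
\[
u'=\sum_{i\in I_1}\lambda_ia_i,\qquad \lambda_i=a_i^T\Sigma^\dagger u'+\nu_0(u')\in[0,2\nu_0(u')].
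\]
This representation has $\sum_{i\in I_1}\nu_0(\lambda_ia_i)^2\le4n\,\nu_0(u')^2$.

\paragraph{The norm.}
Define $B$ by $\|a\|_*^2=\nu(a)^2+\kappa^2\nu_0(a)^2$, with $\kappa>0$. Apply Carath\'eodory's theorem modulo $E^\perp$. It gives $u=\sum_{i\in I_2}\lambda_ia_i+u'$, where $u'\in E^\perp$, $\lambda_i\ge0$, and $I_2$ is a set of at most $\dim E$ tight rows with $\nu(a_i)>0$. By \eqref{eq:nu}, we have $\sum_{i\in I_2}\nu_0(\lambda_ia_i)\le C_0\nu(u)$, with $C_0$ independent of $p$, $u$ and $\kappa$. Decompose $u'$ as above and put $I=I_1\cup I_2$. Then
\[
\sum_{i\in I}\|\lambda_ia_i\|_*^2\le(n+2+\kappa^2C_0^2)\,\nu(u)^2+4n\kappa^2\big(\nu_0(u)+C_0\nu(u)\big)^2.
\]
The last term is at most $5n\kappa^2\nu_0(u)^2+20n\kappa^2C_0^2\nu(u)^2$. So \eqref{eq:l2} holds for small $\kappa$.

\paragraph{Part 1.}
Let $x\notin\X$, let $p$ be its $B$-projection onto $\X$, and put $u=B(x-p)$ and $\rho=d_B(x,\X)=\|u\|_*$. By \eqref{eq:l2},
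\[
\rho^2=u^T(x-p)\le\sum_{i\in I}\|\lambda_ia_i\|_*\,v_i(x),\qquad\text{so}\qquad \rho^2\le5n\sum_{i\in I}v_i(x)^2.
\]
The sample meets $I$ with probability at least $1-(1-|I|/m)^\tau\ge\tau|I|/(m+\tau|I|)$. On this event, a uniformly chosen element of $\phi\cap I$ is uniform on $I$. Hence
\[
2f(x)\ge\frac{\tau}{m+\tau|I|}\sum_{i\in I}v_i(x)^2\ge\frac{\rho^2}{5n(2n+m/\tau)}.
\]

\paragraph{Part 2.}
We use Maurey's sampling argument \cite{Pis}. Take the sketches $\sum_{j=1}^\alpha e_{i_j}/\|a_{i_j}\|_*$ for all $(i_1,\dots,i_\alpha)\in[m]^\alpha$. Put $T=\sum_{i\in I}\|\lambda_ia_i\|_*$, so that $T^2\le10n^2\rho^2$. Draw $i_1,\dots,i_\alpha$ independently with probabilities $\|\lambda_ia_i\|_*/T$, and let $Y=\frac T\alpha\sum_ja_{i_j}/\|a_{i_j}\|_*$. Then $\E Y=u$ and $\E\|Y\|_*^2\le\rho^2+T^2/\alpha$. The sampled sketch is tight at $p$, so
\[
\rho^2=\E[Y^T(x-p)]\le\E\|Y\|_*\cdot\max_lv_l(x)\le\rho\sqrt{1+10n^2/\alpha}\ \max_lv_l(x).
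\]
This is the claim. \qed

\subsection{Proof of Theorem \ref{th:low1}}
\label{p:low1}
Let $N=\lfloor n/2\rfloor+1$ and $M=\lfloor(m-2)/(2N)\rfloor$. Then $N\ge\max\{3,n/2\}$ and $M\ge m/(2n)$. In Definition \ref{def:P} take $D=1$, and let $\Gamma$ consist of the midpoints of the $M$ equal subintervals of $[-\frac12,\frac12]$. Put
\[
W_iy=y_i-y_N\quad(i<N),\qquad W_N=W_1+W_2.
\]
Including the cube, there are at most $2NM+2\le m$ rows.

Fix a design, and regard the coordinates $x_i$ and $y_i$ as linear forms. By the symmetry of $\mathcal P$, we may assume that
\[
T:=\sum_i\|x_i\|_*\ge\sum_i\|y_i\|_*.
\]
Choose $j$ with $\|x_j\|_*\le T/N$.

Draw $y^*\in H$ so that $W_1y^*,\dots,W_{N-1}y^*$ are independent and uniform on $[-\frac14,\frac14]$. Then $\|y^*\|_\infty\le\frac12$. Put $p=p(j,y^*)$. Each $W_iy^*$ lies in $[-\frac12,\frac12]$ and has density at most $2$, and each pair of them has joint density at most $4$. By \eqref{eq:tight}, a given row is tight with probability at most $2/M$. Two given distinct rows are both tight with probability at most $4/M^2$. Let $\cL$ consist of the tight sketches that involve exactly one distinct row, and let $\cL'$ consist of those that involve more. Zero sketches have no effect and are ignored. In the notation of Lemma \ref{lem:dual},
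\begin{align}
\label{eq:pis}
\E\pi\le\min\{1,2\tau/M\},\qquad \E\pi'\le4\tau/M^2.
\end{align}

Almost surely exactly one row $(i,c_i)$ is tight for each $i\ne j$. Its slack has the linear part $\ell^i=x_i-2\eps c_iW_iy$. We have $\|\ell^i-x_i\|_*\le2\eps T\le T/(2N^2)$. The form $u=\sum_{i\ne j}\ell^i$ attains its minimum over $\mathcal P$ at $p$. Since $\sum_{i\ne j}x_i=-x_j$ on $H$,
\[
\|u\|_*\le\frac{2T}N,\qquad \sum_{i\ne j}\|\ell^i\|_*\ge T-\frac{3T}{2N}\ge\frac T2.
\]
The forms $\ell^i$, $i\ne j$, are linearly independent, so $u$ has only one representation in terms of them. Lemma \ref{lem:dual} therefore gives $\mu_1\le\pi'+16\pi/N^2$. This is also true when $\mu_1\le\pi'$. Now take expectations, and use \eqref{eq:pis}, $m\ge n^4$ and $\tau\le m$:
\[
\mu_1\le\frac{16\tau n^2}{m^2}+\frac{64}{n^2}\min\Big\{1,\frac{4\tau n}m\Big\}\le272\min\Big\{\frac1{n^2},\frac\tau{nm}\Big\}\le\frac{544}{n^2+nm/\tau}.
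\]
This proves the Theorem. \qed

\subsection{Proof of Theorem \ref{th:low2}}
\label{p:low2}
We define certain families of linear forms, called frames, and take frames of nearly least norm. From them we build a form whose minimizer has very few tight sketches of large support. If $\mu_1$ were large, the decomposition of this form would contain a frame of smaller norm than is possible.

\paragraph{Step 1: Parameters.}
Let $D=256$, and let $N$ be the largest multiple of $D$ with $2N-2\le n$. Throughout, $N$ is sufficiently large and $m\ge n^{20D}$. Take the $W_i$ from Lemma \ref{lem:W}, and put
\[
h=m^{-1/(2D)}\le N^{-10},\qquad \Gamma=h\mathbb Z\cap[-5\sqrt N,5\sqrt N].
\]
Choose $\eps\le h^2/25$ satisfying \eqref{eq:eps}. The number of rows is at most $2N(11\sqrt N)^D\sqrt m+4D\le m$. By part 2 of Lemma \ref{lem:W}, $\|W_I\|\le5\sqrt N$ for $|I|\le N/D$, and $\|\sum_iW_i^TW_i\|\le25DN$. In particular, if $\|y\|\le1$, then every entry of $W_iy$ is within $h$ of $\Gamma$.

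Fix a design with $\tau\le m^\alpha$. Put $s=\lceil8(\alpha+1)\rceil\le17\alpha$ and $K=Ds$. If the constant $c$ is small, then $\alpha\le cn^{1/3}$ implies
\begin{align}
\label{eq:sK}
64\,sK(K+1)\le N.
\end{align}
We may assume that $\mu_1>1/m$, and we put $\Lambda=(\mu_1-1/m)^{-1/2}$. It suffices to prove that $\Lambda\ge N/(16s)$, since then $\mu_1\le1/m+256s^2/N^2\le C\alpha^2/n^2$.

\paragraph{Step 2: Frames.}
Let $\Pi$ be the orthogonal projector onto $H$. An \emph{$x$-frame} is a list of $K$ linear forms $(\psi^r)^Tx-\eps(\zeta^r)^Ty$, $r\in[K]$, such that
\begin{enumerate}
\item[(F1)] $\psi^r\in[0,1]^N$, $\|\psi^r\|_\infty=1$ and $\|\psi^r\|_1\le N/D$;
\item[(F2)] $\|\zeta^r\|\le26N$;
\item[(F3)] $\|\Pi\sum_r\theta_r\psi^r\|\ge\frac14\|\theta\|_\infty$ for all $\theta\in\R^K$.
\end{enumerate}
A \emph{$y$-frame} is defined by exchanging $x$ and $y$. The \emph{size} of a frame is the largest dual norm of its forms. We will use the inequality $\|\Pi v\|\ge|v_i-v_j|/\sqrt2$. It shows that $\psi^r=e_r$, $\zeta^r=0$ is a frame.

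Let $T_x$ and $T_y$ be the infima of the sizes of $x$-frames and $y$-frames. They are positive, by (F3) and the equivalence of norms. By symmetry we may assume that $T:=T_x\ge T_y$. Fix one form $\psi^Tx-\eps\zeta^Ty$ from an $x$-frame of size at most $2T$. Fix also a $y$-frame $(\chi^r)^Ty-\eps(\xi^r)^Tx$, $r\in[K]$, of size at most $2T$.

Put $Q=\sum_i(1-\psi_i)W_i^TW_i$. By Lemma \ref{lem:W}, its eigenvalues lie in $[DN/2,25DN]$. Let $Q_H$ be the operator $\Pi Q$ on $H$, and define
\[
\bar y=-\tfrac12Q_H^{-1}\Pi\zeta,\qquad L=Q_H^{-1}\Pi\operatorname{span}\{\chi^1,\dots,\chi^K\}.
\]
Then $\|\bar y\|\le26/D\le\frac18$, and $\dim L=K$ by (F3). Let $J$ be the set given by part 3 of Lemma \ref{lem:W} for an orthonormal basis $U$ of $L$. Let $\Omega$ be the ball of radius $N^{-2}$ around $\bar y$ in $\bar y+L$.

\paragraph{Step 3: A form of small norm for each $y^0\in\Omega$.}
Write $y^0=\frac12Q_H^{-1}\Pi(v-\zeta)$ with $v=\sum_r\theta_r\chi^r$. By (F3), $\|\theta\|_\infty\le4\cdot50DN\cdot N^{-2}\le1$. Define
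\[
u=-\big(\psi^Tx-\eps\zeta^Ty\big)-\eps\sum_r\theta_r\big((\chi^r)^Ty-\eps(\xi^r)^Tx\big).
\]
Then $\|u\|_*\le2T+2\eps KT\le3T$. Put $\tilde\psi=\psi-\eps^2\sum_r\theta_r\xi^r$ and $\lambda_i=\max_j\tilde\psi_j-\tilde\psi_i$. We have $\|\tilde\psi-\psi\|_\infty\le26NK\eps^2\le\eps/2$. So, on $H\times H$,
\begin{align}
\label{eq:lambda}
u=\lambda^Tx+\eps(\zeta-v)^Ty,\qquad \lambda\ge0,\qquad |\lambda_i-(1-\psi_i)|\le\eps,
\end{align}
and $\lambda_{i_0}=0$ for some $i_0$. By \eqref{eq:fam1}, on $\mathcal P$ we have
\begin{align}
\label{eq:G}
u(x,y)\ge-\|\lambda\|_1+\eps G(y),\qquad G(y)=\sum_i\lambda_ig_i(y)+(\zeta-v)^Ty.
\end{align}

The quadratic $G_0(y)=y^TQy+(\zeta-v)^Ty$ is minimized over $H$ at $y^0$. For $\|y\|\le1$ we have $0\le g_i(y)\le\|W_iy\|^2\le g_i(y)+Dh^2$. Hence
\[
|G(y)-G_0(y)|\le DNh^2+25DN\eps\le2DNh^2.
\]
At distance $3h$ from $y^0$, the function $G_0$ exceeds its minimum by at least $\frac92DNh^2$. So $G>G(y^0)$ on that sphere. As $G$ is convex, it has a minimizer $y^*$ over $H$ with
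\[
\|y^*-y^0\|\le3h,\qquad \|y^*\|\le\tfrac12.
\]
Equality holds in \eqref{eq:G} at $p=p(i_0,y^*)$. Thus $u$ attains its minimum over $\mathcal P$ at $p$. By \eqref{eq:tight}, every row $(i,c)$ that is tight at $p$ has $\|c-W_iy^*\|_\infty\le h$.

\paragraph{Step 4: Choice of $y^0$.}
Call a sketch \emph{large} if its support contains rows \eqref{eq:fam1} with at least $s$ distinct indices in $J$. This notion does not depend on $y^0$. For each large sketch, fix such rows $(i,c_i)$, $i\in I$, with $I\subseteq J$ and $|I|=s$. If the sketch is tight at $p$, then
\begin{align}
\label{eq:slab}
\|W_Iy^0-(c_i)_{i\in I}\|\le\sqrt Kh+15\sqrt Nh\le16\sqrt Nh.
\end{align}
By the choice of $J$, condition \eqref{eq:slab} confines $K/2$ orthonormal coordinates of $y^0-\bar y\in L$ to a ball of radius $16N^{5/2}h$. The product of two unit balls of $\R^{K/2}$ lies in the ball of radius $\sqrt2$ in $\R^K$. Therefore \eqref{eq:slab} holds on a fraction of $\Omega$ that is at most
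\[
(32N^{9/2}h)^{K/2}\le h^{K/4}=m^{-s/8}.
\]
By averaging, there is $y^0\in\Omega$ at which at most $qm^{-s/8}$ large sketches satisfy \eqref{eq:slab}. Fix this $y^0$, together with its $u$, $\lambda$, $y^*$ and $p$. The sample contains a tight large sketch with probability at most $\tau m^{-s/8}\le1/m$.

Apply Lemma \ref{lem:dual}, with $\cL'$ the set of tight large sketches. We obtain
\[
u=\sum_lu_l,\qquad \sum_l\|u_l\|_*\le3\Lambda T.
\]
Here each $u_l$ is a nonnegative combination of the forms $x_i-2\eps c^TW_iy$ of tight rows $(i,c)$. Let $w^l\in\R^N_+$ record the total coefficient of each index $i$ in $u_l$. Then $w^l$ has fewer than $s$ nonzero entries in $J$. By \eqref{eq:lambda}, the vector $\sum_lw^l-\lambda$ is constant. Its entry $i_0$ vanishes, so
\[
\sum_lw^l=\lambda.
\]

\paragraph{Step 5: A new frame.}
Let $J_0=\{j\in J:\psi_j\le\frac18\}$. By (F1), $|J_0|\ge3N/4-N/32$. By \eqref{eq:lambda}, $\lambda_j\ge\frac34$ on $J_0$, and $\|\lambda\|_\infty\le\frac32$. For $j\in J_0$, collect the terms that involve the index $j$:
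\[
\rho_j=\Big\|\sum_{l:\,w^l_j>0}w^l\Big\|_\infty,\qquad
\hat\psi^j=\frac1{\rho_j}\sum_{l:\,w^l_j>0}w^l,\qquad
\hat u^j=\frac1{\rho_j}\sum_{l:\,w^l_j>0}u_l.
\]
The vector $\rho_j\hat\psi^j$ lies between $0$ and $\lambda$, and its entry $j$ equals $\lambda_j$. So $\frac34\le\rho_j\le\frac32$. Each $l$ is counted for fewer than $s$ indices $j$. Hence
\begin{align}
\label{eq:sums}
\hat\psi^j_j\ge\tfrac12,\qquad \sum_{j\in J_0}\hat\psi^j_i\le2s\ \text{ for all } i,\qquad \sum_{j\in J_0}\|\hat u^j\|_*\le4s\Lambda T.
\end{align}
By \eqref{eq:sums} and \eqref{eq:sK}, at most $2sD\le N/32$ indices $j$ have $\|\hat\psi^j\|_1>N/D$. At most $N/4$ indices have $\|\hat u^j\|_*>16s\Lambda T/N$. Remove both kinds from $J_0$. This leaves a set $J_1$ with $|J_1|\ge7N/16\ge N/4+1$.

Let $j\in J_1$. Then $\hat\psi^j$ satisfies (F1). We have $\hat u^j=(\hat\psi^j)^Tx-\eps(\hat\zeta^j)^Ty$ with $\hat\zeta^j=2\sum_i\hat\psi^j_iW_i^T\bar c_i$. Here $\bar c_i$ is an average of points $c$ for which $(i,c)$ is tight, so $\|\bar c_i-W_iy^*\|\le\sqrt Dh$. Part 2 of Lemma \ref{lem:W} gives
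\[
\|\hat\zeta^j\|\le2\cdot25N\|y^*\|+2\cdot\frac ND\cdot5\sqrt N\cdot\sqrt Dh\le26N,
\]
which is (F2).

Finally, draw distinct $j_0,\dots,j_K$ uniformly from $J_1$. By \eqref{eq:sums} and \eqref{eq:sK},
\[
\E\sum_{r\ne r'}\hat\psi^{j_r}_{j_{r'}}\le K(K+1)\frac{2s}{|J_1|-1}\le\frac18.
\]
Fix a choice for which this sum is at most $\frac18$. Let $\theta'\in\R^K$ and $z=\sum_{r=1}^K\theta'_r\hat\psi^{j_r}$, and take $r$ with $|\theta'_r|=\|\theta'\|_\infty$. Then $|z_{j_r}-z_{j_0}|\ge(\frac12-\frac18)\|\theta'\|_\infty$. So $\|\Pi z\|\ge\frac14\|\theta'\|_\infty$, which is (F3).

Thus $\hat u^{j_1},\dots,\hat u^{j_K}$ is an $x$-frame of size at most $16s\Lambda T/N$. Its size is at least $T>0$, by the definition of $T$. Hence $\Lambda\ge N/(16s)$. \qed

\subsection{Proof of Theorem \ref{th:iter}}
\label{p:iter}
Choose $\bar x\notin\X$ with $2f(\bar x)\le2\bar\mu\,d_B(\bar x,\X)^2$. Let $p$ be its $B$-projection, and put $e=(\bar x-p)/\|\bar x-p\|_B$. For a sketch tight at $p$, put $\eta_l=v_l(p+e)$. For the other sketches, put $\eta_l=0$. Then $\E\max_{l\in\phi}\eta_l^2\le2\bar\mu$.

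Start at $x_0=p+te$, so that $d_B(x_0,\X)=t$. A relaxed projection does not increase the distance to $p$, so $\|x_k-p\|_B\le3^kt$. Take $t>0$ so small that, throughout the stated range of $k$, only sketches tight at $p$ can be violated.

Put $\Delta_k=B^{-1}\nabla f_{i_k}(x_k)$. Then $\|\Delta_k\|_B^2=2f_{i_k}(x_k)\le\langle\Delta_k,x_k-p\rangle_B$. We bound $\sum_k\E\|\Delta_k\|_B^2$ by the argument of \cite{GFJ} and \cite[Theorem 6.9]{MN}. The points $z_k=x_k+\beta(x_k-x_{k-1})$ satisfy $z_{k+1}=z_k-\omega\Delta_k$. The function $f$ is an average of maxima of convex functions, and the conditional mean of $\nabla f_{i_k}(x_k)$ is a subgradient of $f$ at $x_k$. Therefore
\[
\E\|z_{k+1}-p\|_B^2\le\E\|z_k-p\|_B^2-\omega(2-\omega)\E\|\Delta_k\|_B^2-2\omega\beta\,\E[f(x_k)-f(x_{k-1})].
\]
Summing, and using $2f(x_0)\le t^2$, we get
\begin{align}
\label{eq:energy}
\sum_{j<k}\E\|\Delta_j\|_B^2\le\frac{(1+\omega\beta)\,t^2}{\omega(2-\omega)}.
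\end{align}

By \eqref{eq:aspm}, $x_0-x_k=\sum_{j<k}\omega(1-\gamma^{k-j})\Delta_j$. Moreover, $\langle e,\Delta_j\rangle_B\le\eta_{i_j}\|\Delta_j\|_B$. Since $\langle e,x-p\rangle_B\le0$ on $\X$,
\[
d_B(x_k,\X)\ge\langle e,x_k-p\rangle_B\ge t-\omega\sum_{j<k}\eta_{i_j}\|\Delta_j\|_B.
\]
Each $i_j$ belongs to a fresh sample, so $\E\eta_{i_j}^2\le2\bar\mu$. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[
\E[d_B(x_k,\X)]\ge t\Bigg(1-\sqrt{\frac{2k\bar\mu\,\omega(1+\omega\beta)}{2-\omega}}\Bigg)\ge\frac t2.
\]
If $\gamma=0$, then \eqref{eq:energy} holds without expectations for every sequence of indices. If also $\tau=q$, then $\eta_l^2\le2\bar\mu$ for all $l$. This proves the last statement. \qed

\subsection{Proof of Remark \ref{rem:special}}
\label{p:special}
The claim for equations is Parseval's identity. Consider the simplex $\{x\in\R^{n+1}_+:\sum_ix_i=1\}$ inside its affine hull. If the sketches are the rows, choose $j$ with the smallest $\|x_j\|_*$ and apply Lemma \ref{lem:dual} to $u=\sum_{i\ne j}x_i$ at the vertex $e_j$. Since $\|u\|_*=\|x_j\|_*$, this gives $\mu_1\le1/n^2$.

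Now norm the forms $\lambda^Tx$ by $\|\lambda\|_*^2=\sum_{k=1}^n4^{-k}(\lambda_{k+1}-\lambda_k)^2$. For $k\in[n]$, use the two sketches $x_{k+1}\ge0$ and $x_1+\dots+x_k\ge0$. Their squared norms are at most $\frac54\cdot4^{-k}$. An inward normal at $p$ is represented by some $\lambda\ge0$ with $\lambda^Tp=0$, so that $\min_i\lambda_i=0$. With $m_k=\min_{i\le k}\lambda_i$, we have
\[
\lambda^Tx=\sum_{k=1}^n\Big[(\lambda_{k+1}-m_k)^+x_{k+1}+(m_k-\lambda_{k+1})^+(x_1+\dots+x_k)\Big].
\]
All terms vanish at $p$. Also $|\lambda_{k+1}-m_k|\le\sum_{i\le k}|\lambda_{i+1}-\lambda_i|$. By Young's convolution inequality, the squared norms of the terms add up to at most $\frac54\cdot4\|\lambda\|_*^2$. As in part 1 of Appendix \ref{p:up}, it follows that $d_B(x,\X)^2\le5\sum_lv_l(x)^2$. Hence $\mu_1\ge1/(10n)$ for $\tau=1$. \qed

\end{document}
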